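# Column norms of balanced non-negative matrix factorizations: a Schur–Horn theorem up to sharp constants

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Li and Zheng keep alternating non-negative least squares bounded by balancing each column of one factor against the matching row of the other. After Euclidean balancing, the squared column norms are the Frobenius norms $s_1\ge\dots\ge s_r$ of the rank-one terms. We ask which vectors $s$ can occur when only the singular values $\sigma$ of the data are prescribed. In an exact factorization, the leading sums of $s_j^2$ are at most those of $\sigma_j^2$, and the trailing sums of $s_j$ are at least those of $\sigma_j$. We prove that these inequalities are necessary and sufficient for real factorizations whose terms have pairwise non-negative inner products. For non-negative factorizations they are sufficient once each $s_j$ may be multiplied by a number in $[1/\sqrt2,2]$, and neither endpoint can be improved uniformly in $r$. A related condition describes stationary points within a factor $\sqrt2$. For exact non-negative factorizations we give the complete answer when $r\le3$ or the data have rank at most two. In the latter case the decision problem is NP-complete.

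**Keywords** Non-negative matrix factorization · Balancing · Singular values · Majorization

## 1 Introduction

Non-negative matrix factorization (NMF) represents data as a sum of a few non-negative parts (Paatero and Tapper 1994; Lee and Seung 1999). For a non-negative matrix $A\in\mathbb R^{m\times n}$, one seeks $W\in\mathbb R^{m\times r}$ and $H\in\mathbb R^{r\times n}$ solving

$$\min_{W,H\ge0}\ \tfrac12\|A-WH\|_F^2. \tag{1}$$

A pair $W,H\ge0$ is stationary for (1) when

$$\begin{aligned}&(WH-A)H^T\ge0, &&\langle W,(WH-A)H^T\rangle=0,\\ &W^T(WH-A)\ge0, &&\langle H,W^T(WH-A)\rangle=0.\end{aligned}\tag{2}$$

Alternating non-negative least squares (ANLS) minimizes over $W$ and over $H$ in turn. Its limit points are stationary (Lin 2007). The objective does not bound the iterates, however, because scale can be moved between a column of $W$ and the matching row of $H$. Liu et al. (2013) remove this freedom by fixing the ratio of the two norms after every iteration, and they prove that the modified iterates are bounded. Balancing is also used in regularized models (Cohen and Leplat 2024). We take the Euclidean norm and ratio one, and call the resulting factors *balanced*.

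Write $X=WH=X_1+\dots+X_r$, with *terms* $X_j=W_{\cdot j}H_{j\cdot}$. The *weights* of the factorization are

$$s_j=\|X_j\|_F=\|W_{\cdot j}\|_2\|H_{j\cdot}\|_2,\qquad s_1\ge\dots\ge s_r. \tag{3}$$

For balanced factors, $s$ is the common diagonal of the matrices $W^TW$ and $HH^T$ that define the two ANLS subproblems. For a singular value decomposition, $s$ is the list of singular values. This suggests a question: *which weights can an NMF have if the singular values of the data are given?*

The boundedness proof of Liu et al. (2013) supplies one constraint, $\sum_js_j^2\le\|X\|_F^2$. It uses non-negativity only through $\langle X_i,X_j\rangle\ge0$, and we call any real factorization with this property *acute*. Fawzi and Parrilo (2015) use the same constraint to bound the non-negative rank, and they compare $\sum_j s_j$ with the nuclear norm.

Converse statements are classical in the symmetric case. If $H=W^T$ and signs are unrestricted, the Schur–Horn theorem says that $s$ occurs exactly when it is majorized by the singular values (Horn 1954). For symmetric non-negative matrices with prescribed diagonal and spectrum, Fiedler (1974) gave a sufficient condition and settled order three. We know of no earlier converse for two different non-negative factors.

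Our answer is built on two families of inequalities. Call a pair of non-increasing vectors $s,\sigma\in\mathbb R_+^r$ *admissible* if, for $k=1,\dots,r$,

$$\sum_{j\le k}s_j^2\le\sum_{j\le k}\sigma_j^2, \tag{4}$$

$$\sum_{j\ge k}\sigma_j\le\sum_{j\ge k}s_j. \tag{5}$$

Call the pair *realizable* if some non-negative factorization with $r$ terms, of any size $m\times n$, has weights $s$ and singular values $\sigma$. We show that the admissible pairs are exactly those of acute factorizations. An admissible pair need not be realizable, but it becomes so after each weight is multiplied by a suitable number in $[1/\sqrt2,2]$. Both constants are best possible among constants independent of $r$. All our converse statements construct a matrix with the prescribed singular values; they do not concern a fixed data matrix.

Inequalities between matrices are entrywise. Singular values are listed in non-increasing order and padded with zeros. Those of a factorization are the first $r$ singular values of its product. For an index set $I$, $s_I$ is a subvector and $X_I=\sum_{j\in I}X_j$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\rho(\cdot)$ the spectral radius. Standard facts on singular values and non-negative matrices are taken from Horn and Johnson (2013).

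Section 2 derives (4) and (5), and Sect. 3 proves the converse for acute factorizations. Section 4 treats non-negative factorizations. Section 5 applies the results to ANLS and to stationary points. Section 6 gives the exact cases, and Sect. 7 concludes.

## 2 Necessary conditions

We first record three properties. The first two come from Perron–Frobenius theory.

**Property I** Up to permutations and zero rows and columns, a matrix $X\ge0$ is a direct sum of *blocks*, one for each connected component of the bipartite graph of its positive entries. The largest singular value of a block is simple and has positive singular vectors. Each nonzero term of a non-negative factorization of $X$ lies in one block.

**Property II** If $0\le Y\le X$, then $\|Y\|_2\le\|X\|_2$. If $M\ge0$ and $Mz\ge\lambda z$ for some nonzero $z\ge0$, then $\rho(M)\ge\lambda$.

**Property III** If (5) holds, with equality for $k=1$, then (4) holds. If (4) holds, with equality for $k=r$, then (5) holds.

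Property III follows by partial summation. In the first case the leading sums of $\sigma_j-s_j$ are non-negative, and the multipliers $\sigma_j+s_j$ are non-increasing. In the second case the trailing sums of $s_j^2-\sigma_j^2$ are non-negative, and the multipliers $1/(\sigma_j+s_j)$ are non-decreasing; indices with $\sigma_j=s_j=0$ are omitted.

Thus admissibility includes two ordinary majorization relations as boundary cases, one between $s$ and $\sigma$ and one between their squares.

**Lemma 1** *The weights and singular values of an acute factorization $X=\sum_jX_j$ are admissible. Moreover, (4) holds with $\sigma_j=\sigma_j(B)$ for every matrix $B$ such that $\langle B-X,X_j\rangle=0$ for all $j$.*

*Proof* Let $Y=X_1+\dots+X_k$, which has rank at most $k$. Acuteness, von Neumann's trace inequality and the Cauchy–Schwarz inequality give

$$\sum_{j\le k}s_j^2\le\|Y\|_F^2\le\langle X,Y\rangle=\langle B,Y\rangle\le\|Y\|_F\Big(\sum_{j\le k}\sigma_j(B)^2\Big)^{1/2}.$$

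Hence $\|Y\|_F^2\le\sum_{j\le k}\sigma_j(B)^2$. This proves (4) for $B$, and in particular for $B=X$.

Inequality (5) is a standard consequence of interlacing and does not need acuteness. Put $Z=X_k+\dots+X_r$. Since $X-Z$ has rank at most $k-1$, we have $\sigma_{k-1+i}(X)\le\sigma_i(Z)$ for all $i$. Sum over $i$ and apply the triangle inequality for the nuclear norm to $Z$. □

## 3 Subproblems with two terms

Our constructions treat two terms at a time, following the pattern of the proof of Horn's theorem by Chan and Li (1983). In the symmetric case, the trace determines one weight of a pair from the other. Here the second weight can vary in an interval, and it must be chosen to preserve both (4) and (5).

**Lemma 2** *Let $a\ge b\ge0$ and $x,y\ge0$ satisfy*

$$x^2+y^2\le a^2+b^2,\qquad x+y\ge a+b. \tag{6}$$

*There are unit vectors $u,v,u',v'\in\mathbb R^2$ such that*

$$\operatorname{diag}(a,b)=x\,uv^T+y\,u'v'^T,\qquad u^Tu'\ge0,\quad v^Tv'\ge0,$$

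*and both $uv^T$ and $u'v'^T$ have non-negative diagonals.*

*Proof* If $xy=0$, then (6) forces $b=0$ and $x+y=a$. Take all four vectors equal to $(1,0)^T$.

Otherwise put

$$P=\frac{a^2+b^2-x^2-y^2}{2xy},\qquad Q=\frac{ab}{xy}.$$

By (6), $P,Q\ge0$ and $P+Q\le1$. Define angles by $\phi-\psi=\arccos(P+Q)$ and $\phi+\psi=\arccos(P-Q)$. Since $|P-Q|\le P+Q$, we have $0\le\psi\le\phi\le\pi/2$. Also $\cos\phi\cos\psi=P$ and $\sin\phi\sin\psi=Q$.

Let $g(\theta)=(\cos\theta,\sin\theta)^T$ and

$$M=x\,g(0)g(0)^T+y\,g(\phi)g(\psi)^T\ge0.$$

Then $\|M\|_F^2=a^2+b^2$ and $\det M=ab$, so $M$ has singular values $a>0$ and $b$. Choose non-negative unit singular vectors $e,f$ for $a$. The equations $ae=Mf$ and $af=M^Te$ show that $e=g(\xi)$ and $f=g(\eta)$, with $0\le\xi\le\phi$ and $0\le\eta\le\psi$.

Rotate the left vectors by $-\xi$ and the right vectors by $-\eta$. This turns $M$ into a diagonal matrix with first entry $a$ and determinant $ab$. The vectors

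$$u=g(-\xi),\quad v=g(-\eta),\quad u'=g(\phi-\xi),\quad v'=g(\psi-\eta)$$

have all the required properties. □

**Lemma 3** *Let $(s,\sigma)$ be admissible and $r\ge2$. There is an index $k<r$ with $\sigma_k\ge s_1\ge\sigma_{k+1}$. For every such $k$ there is $t\in[\sigma_{k+1},\sigma_k]$ such that $(a,b,x,y)=(\sigma_k,\sigma_{k+1},s_1,t)$ satisfies (6) and*

$$s'=(s_2,\dots,s_r),\qquad \sigma'=(\sigma_1,\dots,\sigma_{k-1},t,\sigma_{k+2},\dots,\sigma_r)$$

*is an admissible pair.*

*Proof* The index exists because $\sigma_r\le s_r\le s_1\le\sigma_1$. Put

$$t_-=\sigma_k+\sigma_{k+1}-s_1,\qquad t_+=(\sigma_k^2+\sigma_{k+1}^2-s_1^2)^{1/2},\qquad \delta=\|s\|_1-\|\sigma\|_1\ge0.$$

Since $t_+^2-t_-^2=2(\sigma_k-s_1)(s_1-\sigma_{k+1})$, we have $\sigma_{k+1}\le t_-\le t_+\le\sigma_k$. Choose

$$t=\min\{t_+,\ t_-+\delta\}.$$

Then $t\in[t_-,t_+]$, which gives (6).

We check (5) for the new pair. A trailing sum starting at $l>k$ is an old trailing sum starting at $l+1$. For $l=1$, we have $\|s'\|_1-\|\sigma'\|_1=\delta+t_--t\ge0$. The cases $1<l\le k$ follow from this one, because $\sigma'_j\ge s_1\ge s'_j$ for $j<k$.

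If $t=t_-+\delta$, then $\|s'\|_1=\|\sigma'\|_1$, and (4) follows from Property III. If $t=t_+$, leading sums of length $l<k$ can be compared term by term. For $l\ge k$,

$$\sum_{j\le l}\big((\sigma'_j)^2-(s'_j)^2\big)=\sum_{j\le l+1}(\sigma_j^2-s_j^2)\ge0.\qquad\square$$

**Theorem 1** *There is an acute factorization with weights $s$ and singular values $\sigma$ if and only if $(s,\sigma)$ is admissible. The factors can be taken of size $r\times r$.*

*Proof* Necessity is Lemma 1. For sufficiency we prove a stronger statement by induction: $\operatorname{diag}(\sigma)$ has an acute factorization with weights $s$ in which every term has a non-negative diagonal. For $r=1$, admissibility means $s_1=\sigma_1$.

For $r\ge2$, take $k,t,s',\sigma'$ from Lemma 3. Let $\operatorname{diag}(\sigma')=Y_2+\dots+Y_r$ be given by the induction hypothesis. Take $u,v,u',v'$ from Lemma 2 and place them in coordinates $k,k+1$ of $\mathbb R^r$.

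Obtain $U$ from the $r\times r$ identity by replacing columns $k,k+1$ with the single column $u'$. Define $V$ in the same way from $v'$. Both matrices have orthonormal columns. Set

$$X_1=s_1uv^T,\qquad X_j=UY_jV^T\quad(j\ge2).$$

These terms have weights $s$ and sum to $\operatorname{diag}(\sigma)$.

For $j\ge2$, each diagonal entry of $X_j$ is either a diagonal entry of $Y_j$ or equals $(Y_j)_{kk}u'_iv'_i$, so it is non-negative. The inner products among $X_2,\dots,X_r$ are those among $Y_2,\dots,Y_r$. Finally,

$$\langle X_1,X_j\rangle=s_1(u^Tu')(v^Tv')(Y_j)_{kk}\ge0.\qquad\square$$

To keep the factors non-negative, we join factorizations only along their leading singular vectors. The next lemma is an analogue, for factorizations, of the gluing lemma of Fiedler (1974).

**Lemma 4** *Suppose that non-negative factorizations of $X$ and $Y$ are given, and that $x=\|X\|_2$ and $y=\|Y\|_2$ satisfy (6) for some $a\ge b\ge0$. Then there is a non-negative factorization whose weights are those of the two factorizations together. Its singular values are those of the two factorizations together, with $x,y$ replaced by $a,b$. If $Y$ is $1\times1$, the new product has one more row and one more column than $X$.*

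*Proof* Let $e,f$ be non-negative unit singular vectors of $X$ for $x$, and let $e',f'$ be such vectors of $Y$ for $y$. With $c=u^Tu'$ from Lemma 2, define

$$U_1z=\begin{pmatrix}z\otimes e'\\0\end{pmatrix},\qquad U_2z'=\begin{pmatrix}c\,e\otimes z'\\ \sqrt{1-c^2}\,z'\end{pmatrix}.$$

These are non-negative matrices with orthonormal columns, and $U_1^TU_2=c\,ee'^T$. Define $V_1,V_2$ in the same way from $f,f'$ and $v^Tv'$. Then

$$Z=U_1XV_1^T+U_2YV_2^T$$

inherits a non-negative factorization with the required weights and size.

Insert singular value decompositions of $X$ and $Y$ into this formula. The two leading terms give

$$x(U_1e)(V_1f)^T+y(U_2e')(V_2f')^T.$$

The left vectors have inner product $u^Tu'$, and the right vectors have inner product $v^Tv'$. By Lemma 2, this matrix has singular values $a,b$. The image of each other left singular vector is orthogonal to the images of all the remaining ones, and the same is true on the right. The other singular values are therefore unchanged. □

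The following consequence extends Fiedler's sufficient condition to two different factors.

**Corollary 1** *An admissible pair with $\sigma_{j+1}\le s_j$ for all $j<r$ is realizable with $r\times r$ factors. In particular, non-increasing vectors $s,\sigma\in\mathbb R_+^r$ are so realizable if*

$$\sigma_j\le s_j\ \ (j\ge2),\qquad \|s\|_2\le\|\sigma\|_2,\qquad \|\sigma\|_1\le\|s\|_1.$$

*Proof* The case $r=1$ is immediate. For $r\ge2$, apply Lemma 3 with $k=1$. The smaller pair again satisfies $\sigma'_{j+1}\le s'_j$, so it is realizable by induction. Its largest singular value is $t$. Since (6) is symmetric in $x,y$, Lemma 4 joins this factorization to the $1\times1$ matrix $(s_1)$.

If $\sigma_j\le s_j$ for $j\ge2$, then (4) follows from its case $k=r$, and (5) holds termwise for $k\ge2$. This proves the second statement. □

## 4 A rounding algorithm

We now divide a general pair into groups to which Corollary 1 nearly applies. Condition (4) is also the feasibility condition for preemptive scheduling on machines of different speeds, where forbidding preemption costs at most a factor two (Woeginger 2000). Our procedure uses a similar greedy idea, but it must meet an upper bound on squares and a lower bound on sums at the same time.

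For use in Sect. 5, we allow more general hypotheses than admissibility. Let $p\in\{1,2\}$, and let $s,\sigma\in\mathbb R_+^r$ be non-increasing, with

$$s_1\le\sigma_1,\qquad \sum_{j\le k}s_j^2\le\sigma_1^2+\sum_{j\le k}\sigma_j^2,\qquad \sum_{j\ge k}\sigma_j^p\le\sum_{j\ge k}s_j^p\quad(1\le k\le r). \tag{7}$$

Call an index $i$ a *leader* if $\sigma_i\ge s_i$, and a *follower* otherwise. Index 1 is a leader. Each leader $i$ will receive a set $G_i$ of followers with larger indices. Its *loads* are

$$\ell_q(i)=s_i^q+\sum_{j\in G_i}(s_j^q-\sigma_j^q),\qquad q=1,2.$$

For $j\in G_i$ we have $s_j+\sigma_j\le s_i+\sigma_i$ and $s_j>\sigma_j$. Therefore

$$\ell_2(i)-\sigma_i^2\le(s_i+\sigma_i)\big(\ell_1(i)-\sigma_i\big). \tag{8}$$

**Algorithm 1**

(s.0) Set $G_i=\emptyset$ for every leader $i$.

(s.1) Visit the leaders in decreasing order of index. While $\ell_p(i)<\sigma_i^p-s_i^p$, add to $G_i$ the unassigned follower with the smallest index $j>i$.

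(s.2) Visit the remaining followers in increasing order of index. Assign $j$ to any leader $i<j$ for which $\ell_2(i)\le2\sigma_i^2$ holds after the assignment.

**Lemma 5** *Under (7), every step of Algorithm 1 can be carried out. At termination, every leader satisfies*

$$\ell_p(i)\ge\sigma_i^p-s_i^p,\qquad \ell_2(i)\le2\sigma_i^2. \tag{9}$$

*Proof* An assignment in (s.1) raises $\ell_p(i)$ by at most $s_j^p\le s_i^p$. Hence $\ell_p(i)\le\sigma_i^p$ throughout this step. If leader $i$ ran out of followers, all followers after $i$ would belong to leaders $l\ge i$. We would then have

$$\sum_{j\ge i}(s_j^p-\sigma_j^p)=\sum_{\text{leaders }l\ge i}\big(\ell_p(l)-\sigma_l^p\big)<0,$$

contrary to (7). Thus (s.1) succeeds. At its end $\ell_2(i)\le\sigma_i^2$ for every leader, where we use (8) if $p=1$.

Consider the moment at which (s.2) reaches $j$. All earlier followers are assigned. No leader $i<j$ has a follower later than $j$, since $j$ was available throughout (s.1). With $\mu=s_j^2-\sigma_j^2$, it follows that

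$$\mu+\sum_{\text{leaders }i<j}\big(\ell_2(i)-\sigma_i^2\big)=\sum_{l\le j}(s_l^2-\sigma_l^2)\le\sigma_1^2. \tag{10}$$

Every leader $i<j$ satisfies $\mu\le s_j^2\le s_i^2\le\sigma_i^2$. If none could accept $j$, each would satisfy

$$\ell_2(i)-\sigma_i^2>\sigma_i^2-\mu\ge0.$$

Keeping only $i=1$ in the sum then contradicts (10). So (s.2) succeeds, and (9) follows from the rules of the algorithm. □

**Lemma 6** *Under (7), there is a non-negative factorization with $r\times r$ factors, singular values $\sigma$, and weights $s'$ satisfying*

$$s_j/\sqrt2\le s'_j\le2^{1/p}s_j\qquad(1\le j\le r).$$

*Proof* Run Algorithm 1 and consider one group $\{i\}\cup G_i$. By Corollary 1, its weights and singular values are realizable if

$$\ell_1(i)\ge\sigma_i,\qquad \ell_2(i)\le\sigma_i^2. \tag{11}$$

When $\sigma_i>0$, (8) shows that equality in either part of (11) implies the other part. If (11) fails, we are in one of two cases, and $\sigma_i>0$ in both.

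*Case 1: $\ell_1(i)<\sigma_i$.* By (8), $\ell_p(i)<\sigma_i^p$ for either value of $p$. Increase $s_i$ until $\ell_p(i)=\sigma_i^p$. By (9), this at most doubles $s_i^p$. The weights within the group remain ordered, so (8) still applies, and (11) now holds.

*Case 2: $\ell_2(i)>\sigma_i^2$.* Replace $s_i$ by $\theta s_i$, and each $s_j$, $j\in G_i$, by $\max\{\theta s_j,\sigma_j\}$. For $0\le\theta\le1$, the new load $\ell_2(i)$ is at most $\theta^2$ times the old one. By (9) and continuity, some $\theta\in[1/\sqrt2,1)$ gives $\ell_2(i)=\sigma_i^2$.

Remove each follower whose new weight equals $\sigma_j$, and realize it by the $1\times1$ matrix $(\sigma_j)$. This changes neither load. All the weights remaining in the group have been multiplied by $\theta$, so they remain ordered. Again (8) gives (11).

The direct sum of these factorizations has singular values $\sigma$, and its weights satisfy the stated bounds. Sorting the weights preserves the bounds, because $s$ is non-increasing. □

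We can now prove the main result.

**Theorem 2** *Every realizable pair is admissible. Conversely, for every admissible pair $(s,\sigma)$ there are balanced $W,H\in\mathbb R_+^{r\times r}$ such that $WH$ has singular values $\sigma$ and the weights $s'$ satisfy*

$$\frac{s_j}{\sqrt2}\le s'_j\le2s_j\qquad(1\le j\le r).$$

*Neither constant can be improved uniformly in $r$, even if the other bound is dropped and $m,n$ are arbitrary.*

*Proof* The first statement is Lemma 1. The second is Lemma 6 with $p=1$, followed by balancing.

For sharpness, let $\sigma$ consist of $d$ ones followed by zeros. By Property I, any non-negative matrix with these singular values has exactly $d$ blocks, each of rank one and norm one.

First take $r=d+1$ and $s_j=\sqrt{d/(d+1)}$ for all $j$. This pair is admissible by Property III. In any non-negative factorization with $d+1$ terms, either a term vanishes or two terms share a block. In the latter case their squared weights sum to at most one. Hence

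$$\frac{s'_r}{s_r}\le\sqrt{\frac{d+1}{2d}}.$$

Next take $r=2d-1$ and $s_j=d/(2d-1)$ for all $j$. This pair is also admissible by Property III. Some block contains exactly one nonzero term, and that term has weight one. Hence $s'_1/s_1\ge2-1/d$. Letting $d\to\infty$ proves both claims. □

## 5 Analysis of iterates and stationary points

We return to problem (1), in which $X=WH$ need not equal $A$. If $H$ is optimal for the given $W$, then the second line of (2) holds. Its complementarity condition holds entrywise, and summing it over row $j$ gives

$$\langle A-X,X_j\rangle=0\qquad(1\le j\le r). \tag{12}$$

For balanced iterates, the bound of Liu et al. (2013) is $\|W\|_F^2\le r\|A\|_F$. We obtain a bound that has the correct order for every list of singular values.

**Corollary 2** *If the subproblems are solved exactly, every balanced ANLS iterate after the starting point satisfies (4) with $\sigma_j=\sigma_j(A)$. In particular,*

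$$\|W\|_F^2=\|H\|_F^2\le\Big(r\sum_{j\le r}\sigma_j(A)^2\Big)^{1/2}. \tag{13}$$

*For every $r$ and every prescribed list of singular values, some $A\ge0$ with that list has a balanced global minimizer for which $\|W\|_F^2$ is at least $1/\sqrt2$ times the right side of (13).*

*Proof* Balancing leaves the terms unchanged, so (4) follows from (12) and Lemma 1. Then $\|W\|_F^2=\|s\|_1\le\sqrt r\|s\|_2$ gives (13).

For the last statement, let $\sigma$ consist of the $r$ largest prescribed values, and put $s_j=\|\sigma\|_2/\sqrt r$. This pair is admissible by Property III. Take $X=WH$ from Theorem 2 and set $A=X\oplus D$, where $D$ is diagonal and contains the remaining prescribed values. After padding with zeros, $W,H$ give a best approximation of rank at most $r$, and therefore solve (1). Their weights sum to at least $\sqrt{r/2}\,\|\sigma\|_2$. □

Stationary points, which include all limit points of the modified ANLS method, obey a stronger condition. Given a list of singular values and a weight vector $s$, let $\tau_1\ge\tau_2\ge\cdots$ be *those values in the list that do not exceed $\|s\|_1$*, followed by zeros.

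**Theorem 3** *The weights of every stationary point of (1) satisfy*

$$\sum_{j\le k}s_j^2\le\sum_{j\le k}\tau_j^2\qquad(1\le k\le r), \tag{14}$$

*where $\tau$ is formed from the singular values of $A$. Conversely, suppose that a finite list of positive numbers and a non-increasing $s\in\mathbb R_+^r$ satisfy (14). Then some $A\ge0$ with exactly these nonzero singular values has a balanced stationary point whose weights satisfy $s_j/\sqrt2\le s'_j\le\sqrt2\,s_j$ for all $j$.*

*Proof* For necessity we may assume $X\ne0$. Multiplying the inequalities in (2) by the non-negative factors gives

$$AX^T\le XX^T,\qquad A^TX\le X^TX. \tag{15}$$

Let $S$ and $T$ index the nonzero rows and columns of $X$. By (15), $A$ vanishes on $S^c\times T$ and on $S\times T^c$. Hence the nonzero singular values of the submatrix $A_{ST}$ form a sublist of those of $A$.

Define

$$\widehat A=\begin{pmatrix}0&A_{ST}\\A_{ST}^T&0\end{pmatrix},$$

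and define $\widehat X$ in the same way from $X$. By (15), $\widehat A\widehat X\le\widehat X^2$, so induction gives $\widehat A^l\widehat X\le\widehat X^{l+1}$ for all $l\ge1$. The vector $z$ of row sums of $\widehat X$ is positive, and $\widehat A^lz\le\widehat X^lz$. Taking norms and $l$th roots, and letting $l\to\infty$, yields

$$\|A_{ST}\|_2\le\|X\|_2\le\|s\|_1.$$

Thus $\sigma_j(A_{ST})\le\tau_j$ for all $j$. Every term is supported in $S\times T$. By (12), Lemma 1 applies with $B$ equal to $A_{ST}$ padded with zeros, and this proves (14).

For the converse, we first realize a suitable part of the list. If $\|s\|_2\le\tau_1$, then Corollary 1 realizes $s$ with singular values $(\tau_1,0,\dots,0)$, because $\tau_1\le\|s\|_1$.

Otherwise let $q\le r$ be the largest integer with $\sum_{j\le q}\tau_j^2\le\|s\|_2^2$, and put $\sigma=(\tau_1,\dots,\tau_q,0,\dots,0)$. We verify (7) with $p=2$. Condition (14) gives $s_1\le\sigma_1$ and the leading inequalities for $k\le q$. For $k>q$, maximality of $q$ gives

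$$\sum_{j\le k}s_j^2\le\|s\|_2^2<\sum_{j\le q+1}\tau_j^2\le\sigma_1^2+\sum_{j\le k}\sigma_j^2.$$

The trailing inequalities are trivial for $k>q$. For $k\le q$,

$$\sum_{j\ge k}s_j^2\ge\sum_{j\le q}\tau_j^2-\sum_{j<k}\tau_j^2=\sum_{j\ge k}\sigma_j^2.$$

Lemma 6 now gives a factorization with singular values $\sigma$ and the required weights.

In either case, balance the factorization $X=WH$ and set $A=X\oplus D$, where the diagonal matrix $D$ contains the unused values. Pad $W$ and $H$ with zeros. The residual is supported in the second summand, so both gradients in (2) vanish. □

*Remark 1* Some change of the weights is needed in Theorem 3. The list $(1,1)$ and three weights equal to $\sqrt{2/3}$ satisfy (14). At a stationary point, (12) gives $\|s\|_2^2\le\|X\|_F^2=\|A\|_F^2-\|A-X\|_F^2$. These weights would therefore force $X=A$, which the proof of Theorem 2 excludes. We do not know whether $\sqrt2$ is the best constant in Theorem 3.

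## 6 Exact cases

The sharpness examples exploit the splitting of a non-negative matrix whose largest singular value is repeated. A quantitative form of this splitting holds for every non-negative factorization. Its proof adapts the sign argument for second eigenvectors of Fiedler (1975). A preliminary maximization is needed, because the left and right singular vectors may assign different signs to a term.

**Lemma 7** *For every non-negative factorization with $r\ge2$, there is a partition of the indices into nonempty sets $I,J$ such that $\|X_I\|_2\ge\sigma_2(X)$ and $\|X_J\|_2\ge\sigma_2(X)$.*

*Proof* Assume $\sigma_2(X)>0$, since otherwise any partition works. Among the maximizers of $\sigma_2(\sum_j\theta_jX_j)$ over $\theta\in[0,1]^r$, choose one with the fewest nonzero entries. Replace each $X_j$ by $\theta_jX_j$ and discard the zero terms. By Property II, it suffices to prove the lemma for this new factorization, whose singular values we denote by $\sigma_j$.

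If two blocks have norm at least $\sigma_2$, put their terms in different parts. Otherwise a single block carries both $\sigma_1$ and $\sigma_2$. By the choice of $\theta$, it is the only block. After zero rows and columns are deleted, Property I gives $\sigma_1>\sigma_2$ and positive unit singular vectors $e_1,f_1$ for $\sigma_1$. Let $e,f$ be unit singular vectors for $\sigma_2$.

The smaller singular value of the $2\times2$ matrix $[e_1\ e]^T(X-\varepsilon X_j)[f_1\ f]$ is

$$\sigma_2-\varepsilon\,e^TX_jf+O(\varepsilon^2).$$

It is a lower bound for $\sigma_2(X-\varepsilon X_j)$. Maximality therefore implies $e^TX_jf\ge0$ for every $j$.

Put $x=W^Te$, $y=Hf$, $G=W^TW$ and $K=HH^T$. Then

$$x_jy_j\ge0,\qquad Gy=\sigma_2x,\qquad Kx=\sigma_2y.$$

The vector $y$ has entries of both signs. Indeed, $Wy=\sigma_2e\ne0$, while $(W^Te_1)^Ty=0$ and $W^Te_1$ is positive.

Let $I=\{j:x_j+y_j>0\}$, and let $J$ be its complement. Then $x_I,y_I\ge0$ and $x_J,y_J\le0$, and neither $y_I$ nor $y_J$ vanishes. Since $G,K\ge0$,

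$$G_{II}y_I\ge\sigma_2x_I,\qquad K_{II}x_I\ge\sigma_2y_I.$$

Thus $K_{II}G_{II}y_I\ge\sigma_2^2y_I$, and Property II gives

$$\|X_I\|_2^2=\rho(K_{II}G_{II})\ge\sigma_2^2.$$

The same argument with $-x,-y$ applies to $J$. □

**Theorem 4** *Let $s,\sigma\in\mathbb R_+^r$ be non-increasing.*

(i) *If $r\le2$, the pair is realizable if and only if it is admissible. If $r=3$, it is realizable if and only if it is admissible and $\sigma_2\le s_1$.*

(ii) *If $r\ge2$ and $\sigma_j=0$ for $j\ge3$, the pair is realizable if and only if $\|s\|_2\le\|\sigma\|_2$, $\|\sigma\|_1\le\|s\|_1$, and some partition into nonempty sets $I,J$ satisfies*

$$\max\{\|s_I\|_2,\|s_J\|_2\}\le\sigma_1,\qquad \min\{\|s_I\|_1,\|s_J\|_1\}\ge\sigma_2. \tag{16}$$

*Proof* (i) Admissibility is necessary by Lemma 1. For $r=3$, one part in Lemma 7 is a single term, so $\sigma_2\le s_1$. Conversely, (5) gives $\sigma_r\le s_r\le s_{r-1}$ when $r\ge2$. The stated conditions therefore include all the hypotheses of Corollary 1.

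(ii) The two norm inequalities are necessary by Lemma 1. For the partition in Lemma 7, we have $\|s_I\|_1\ge\|X_I\|_2\ge\sigma_2$ and

$$\|s_I\|_2^2\le\|X_I\|_F^2\le\|X\|_F^2-\|X_J\|_F^2\le\sigma_1^2.$$

The same holds for $J$, which proves (16).

Conversely, consider the set of $(x,y)\in[\sigma_2,\sigma_1]^2$ with

$$\|s_I\|_2\le x\le\|s_I\|_1,\qquad \|s_J\|_2\le y\le\|s_J\|_1.$$

By (16), it is a nonempty rectangle. At its lower corner, either one coordinate equals $\sigma_2$ or $x^2+y^2=\|s\|_2^2$. In both cases $x^2+y^2\le\sigma_1^2+\sigma_2^2$. Similarly, its upper corner satisfies $x+y\ge\sigma_1+\sigma_2$.

If the lower corner also satisfies $x+y\ge\sigma_1+\sigma_2$, choose it. Otherwise choose a point of the rectangle with $x+y=\sigma_1+\sigma_2$. At such a point $x^2+y^2\le\sigma_1^2+\sigma_2^2$, because $x,y\in[\sigma_2,\sigma_1]$. In either case (6) holds with $(a,b)=(\sigma_1,\sigma_2)$.

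Corollary 1 realizes $s_I$ with singular values $(x,0,\dots,0)$ and $s_J$ with singular values $(y,0,\dots,0)$. Lemma 4 joins the two factorizations. □

For example, $s=(1,1,1)$ and $\sigma=(3/2,5/4,0)$ form an admissible pair. By Theorems 1 and 4, this pair belongs to an acute factorization but to no non-negative one.

**Corollary 3** *Deciding realizability is NP-complete for rational pairs with $\sigma_j=0$ for $j\ge3$, when $r$ is part of the input.*

*Proof* The partition in Theorem 4(ii) is a certificate. Given positive integers $s_1,\dots,s_r$ with sum $2b$, take $\sigma=(b,b,0,\dots,0)$. By Theorem 4(ii), the pair is realizable exactly when the integers can be divided into two sets of sum $b$. This is the NP-complete partition problem (Garey and Johnson 1979). □

A repeated Perron root is used in a similar way by Borobia and Canogar (2017) to prove hardness of the real non-negative inverse eigenvalue problem.

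*Remark 2* The general exact problem contains the symmetric non-negative inverse eigenvalue problem with prescribed diagonal. Let $\lambda\in\mathbb R^r$ and $\omega\in\mathbb R_+^r$ be non-increasing with equal sums. Put $c=\sqrt r\|\lambda\|_2$, $s_j=\omega_j+c$ and $\sigma_j=\lambda_j+c$.

If a symmetric $M\ge0$ has diagonal $\omega$ and spectrum $\lambda$, then $M+cI$ is diagonally dominant. It is therefore a non-negative combination of matrices $zz^T$, where $z$ is a 0–1 vector with at most two ones. Hence $M+cI=W^TW$ for some $W\ge0$, and the factors $W,W^T$ realize $(s,\sigma)$.

Conversely, take a balanced realization and put $N=\frac12(W^TW+HH^T)$. The inequality of Bhatia and Kittaneh (1990) states that $\sigma_j(WH)$ is at most the $j$th largest eigenvalue of $N$. Since $\operatorname{Tr}N=\|s\|_1=\|\sigma\|_1$, equality holds for every $j$. Thus $N-cI$ is symmetric and non-negative, with diagonal $\omega$ and spectrum $\lambda$.

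## 7 Conclusions

The inequality that bounds the balanced ANLS iterates is one member of a complete system for acute factorizations. This system controls leading sums of squared weights and trailing sums of weights. It describes exact non-negative factorizations up to the sharp constants $1/\sqrt2$ and $2$, and a variant describes stationary points within a factor $\sqrt2$. We have determined realizability exactly for at most three terms and for rank at most two. The best constant for stationary points, and a full description of the weights of global minimizers, remain open.
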